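# A Fractal Dimension Characterizes Distribution Learning on Flats of Bounded Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lechner and Ben-David (2026) proved that no dimension with finite evidence characterizes distribution learning. Their counterexample, the uniform distributions on hyperplane sections of balls, is not learnable although all its countable subclasses are. We ask which subclasses are learnable, and what quantity finite evidence fails to measure. For Borel subclasses the answer is Hausdorff dimension, which equals the sample complexity to within one sample.

Our main result covers affine subspaces of any codimension $r$. Already for $r=2$, Hausdorff dimension fails, as does every bi-Lipschitz invariant. We define a *determinantal dimension* $D$ and prove that the sample complexity lies between $\lceil D\rceil$ and $\lfloor D\rfloor+r$, in every ambient dimension. The term $r$ is optimal up to one sample. When each subspace may carry an arbitrary family of densities, the sample complexity is at least $D$ and exceeds that of the finite subclasses by at most $D+r+1$. In bounded codimension, $D$ is therefore the only obstruction to learning that finite evidence misses.

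**Keywords:** distribution learning, characterization of learnability, sample complexity compactness, Hausdorff dimension, capacity.

## 1. Introduction

We study learning in total variation distance when the unknown distribution lives on an unknown affine subspace, or *flat*. Such distributions were recently used to show that distribution learning has no analogue of the fat-shattering dimension. Lechner and Ben-David (2026) consider the class $\mathcal C_{\rm counter}$ of uniform distributions on hyperplane sections of Euclidean balls of all dimensions. One sample suffices for each countable subclass, while no sample size suffices for the whole class. A dimension whose large values are witnessed by finite subclasses cannot distinguish these two situations.

This leaves open what happens between the two extremes. Which uncountable subclasses are learnable? Is the difficulty that finite subclasses hide measured by a dimension of another kind? And is that dimension the only thing they hide?

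We answer these questions for all Borel classes of distributions with densities on flats of bounded codimension. This setting includes $\mathcal C_{\rm counter}$, ordinary density estimation, and Gaussian or log-concave distributions whose covariances have bounded corank. The missing quantity is a fractal dimension. It is defined by energy integrals, as Hausdorff dimension can be, with the distance between two flats replaced by a determinant that vanishes when they fail to be transverse.

### 1.1. Related Work

Lechner and Ben-David (2024) ruled out scale-invariant characterizations of distribution learning, and Lechner and Ben-David (2026) ruled out scale-sensitive ones. The latter paper also proves a compactness theorem for countable classes over countable domains. Compactness of the set of decision rules in a dominated model is classical (Le Cam, 1986), and we use a parametrized form of it.

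The closest results concern recovering a vector from random linear measurements (Wu and Verdú, 2010; Alberti et al., 2019). Barański, Gutman and Śpiewak (2020) show that almost every projection to $\mathbb R^m$ is almost surely injective for a measure of Hausdorff dimension below $m$. Barański, Gutman and Śpiewak (2023, Proposition 1.4) deduce the converse from a slicing theorem of Järvenpää and Mattila. A random point of a hyperplane is one linear measurement of its coefficients, so our case $r=1$ is a minimax form of that threshold. Our contributions are the theorem for $r\ge2$, where the Hausdorff threshold is false, and the resulting account of the failure of compactness.

In codimension $r$, a sample amounts to a pair $(x,Mx)$ for an unknown matrix $M$ with $r$ rows. Recovery from matrix-vector products has been studied for structured and linear families (Halikias and Townsend, 2023; Otto, 2023). Approximation has been studied for finite families and through covering numbers (Amsel et al., 2025). We know of no earlier two-sided bound for each Borel family.

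Our lower bound combines the energy method of Kaufman (1968) with the second moment method for mixtures (Ingster and Suslina, 2003). Our kernel, a product of sines of principal angles, also governs pairwise errors in space-time coding (Hochwald and Marzetta, 2000). The upper bound uses potentials that are infinite on a prescribed set, an idea of Evans (1936), and we build them with capacities in the style of Meyers (1970). The new step is that the set where such a potential diverges can be read off exactly from a finite sample.

### 1.2. Outline of our results

Section 3 defines the determinantal dimension and states the main result (Theorem 4). It then treats subclasses of $\mathcal C_{\rm counter}$ (Corollaries 7 and 8) and gives examples showing what changes in higher codimension. Section 4 allows arbitrary families of densities and bounds the failure of compactness (Theorem 12). Sections 5 and 6 prove the lower and upper bounds. Two lemmas on measurable choices are proved in the appendices.

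Our results are information-theoretic. We do not characterize classes of unbounded codimension, where Example 10 shows that further obstructions appear.

## 2. Setup

### 2.1. Distribution Learning

The domain $\mathcal X$ is the disjoint union of the spaces $\mathbb R^d$, $d\ge1$. The set $\Delta(\mathcal X)$ of Borel probability measures is Polish in the weak topology. A *learner* is a Borel map $\mathcal A:\mathcal X^m\to\Delta(\mathcal X)$.

**Definition 1 (sample complexity)** *For $\mathcal C\subset\Delta(\mathcal X)$, let $m_{\mathcal C}(\varepsilon,\delta)$ be the least $m\ge1$ for which some learner satisfies*
$$\mathbb P_{S\sim p^m}[d_{\rm TV}(\mathcal A(S),p)\le\varepsilon]\ge1-\delta\qquad\text{for all }p\in\mathcal C.$$
*Define $\bar m_{\mathcal C}(\varepsilon)$ in the same way with the requirement $\mathbb E\,d_{\rm TV}(\mathcal A(S),p)\le\varepsilon$. Each is $\infty$ if no such $m$ exists.*

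A class is *$\varepsilon$-weakly learnable* if $m_{\mathcal C}(\varepsilon,\delta)<\infty$ for all $\delta>0$. It is *PAC learnable* if this holds for all $\varepsilon>0$, or equivalently if $\bar m_{\mathcal C}(\varepsilon)<\infty$ for all $\varepsilon>0$.

Some measurability assumption is needed even for the non-learnability of $\mathcal C_{\rm counter}$. Under the continuum hypothesis one could order its hyperplanes in type $\omega_1$ and return the first one containing a single sample point, which is almost surely correct.

We consider *analytic* classes, that is, Borel images of Borel sets. Every Borel class is analytic.

### 2.2. Flat distributions

For a flat $F\subset\mathbb R^d$, let $\lambda_F$ be Lebesgue measure on $F$ (a unit mass if $F$ is a point).

**Definition 2 (flat distribution)** *A distribution $p$ is* flat *if $p\ll\lambda_F$ for some flat $F\subset\mathbb R^d$. This flat is unique. The* codimension *of $p$ is $d-\dim F$, and its* lift *is $V(p)=\operatorname{span}(F\times\{1\})\subset\mathbb R^{d+1}$.*

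Write $G_k(W)$ for the compact space of $k$-dimensional linear subspaces of $W$. It carries the metric $\|P_U-P_V\|$, where $P_V$ is orthogonal projection and the norm is the operator norm.

The map $p\mapsto V(p)$ is Borel, since $V(p)$ is the range of $\int\bar z\bar z^{\top}|\bar z|^{-2}\,dp(z)$, where $\bar z=(z,1)$. Hence $E(\mathcal C)=\{V(p):p\in\mathcal C\}$ is analytic when $\mathcal C$ is. We write $\dim_H\mathcal C$ for its Hausdorff dimension, taking the supremum over the Grassmannians it meets.

Let $\gamma_V$ be the standard Gaussian measure on $V$. If $V$ is the lift of $F$, let $\pi_V$ be the image of $\gamma_V$ under
$$z(x)=(x_1,\dots,x_d)/x_{d+1}.$$
The map $(a,z)\mapsto a\bar z$ is a diffeomorphism from $(\mathbb R\setminus\{0\})\times F$ onto a subset of $V$ of full measure. So $\pi_V$ and $\lambda_F$ have the same null sets.

## 3. Determinantal dimension

Let $U,V\in G_k(W)$, with $j=\dim W-k\ge1$. Let $N$ be a matrix whose $j$ rows form an orthonormal basis of $W\cap U^\perp$, and write $Q_V=P_W-P_V$. Define
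$$\sigma_W(V,U)=\det(NP_VN^\top)^{1/2}=\det(I-Q_VQ_U)^{1/2}.\tag{1}$$
The two expressions agree because $Q_U=N^\top N$ and $NP_VN^\top=I-NQ_VN^\top$.

This is the product of the sines of the principal angles between the orthogonal complements of $U$ and $V$ in $W$. It is continuous and symmetric, with values in $[0,1]$. The first expression shows that
$$\sigma_W(V,U)=0\iff U+V\ne W.\tag{2}$$
For a measure $\mu$ on $G_k(W)$ and $s>0$, put
$$I_s^W(\mu)=\iint\sigma_W(V,U)^{-s}\,d\mu(V)\,d\mu(U).$$

**Definition 3 (determinantal dimension)** *For a family $E$ of subspaces, $\dim_{\det}E$ is the supremum of all $s>0$ with the following property: for some subspace $W$ and some $k<\dim W$, a compact subset of $E\cap G_k(W)$ carries a probability measure $\mu$ with $I_s^W(\mu)<\infty$. The empty supremum is $0$. For a class of flat distributions, $\dim_{\det}\mathcal C=\dim_{\det}E(\mathcal C)$.*

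For hyperplanes, $W$ must be the whole space, and $\sigma_W(V,U)=\|P_U-P_V\|$. Frostman's theorem states that the Hausdorff dimension of an analytic subset of Euclidean space is the supremum of those $s$ for which a compact subset carries a probability measure with $\iint|x-y|^{-s}\,d\mu\,d\mu<\infty$ (Bishop and Peres, 2017, Chapter 3 and Appendix B). Thus
$$\dim_{\det}\mathcal C=\dim_H\mathcal C\quad\text{for analytic classes of codimension one.}\tag{3}$$

### 3.1. The determinantal dimension characterizes sample complexity

We first treat classes that, like $\mathcal C_{\rm counter}$, have at most one member on each flat.

**Theorem 4** *Let $\mathcal C$ be an analytic class of flat distributions of codimension $r\ge1$ whose members have distinct flats. Let $D=\dim_{\det}\mathcal C$. For all $\varepsilon,\delta\in[0,1)$,*
$$\lceil D\rceil\ \le\ m_{\mathcal C}(\varepsilon,\delta)\ \le\ \lfloor D\rfloor+r.$$
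*In particular, $\mathcal C$ is PAC learnable if and only if $D<\infty$.*

The theorem follows from two propositions, proved in Sections 5 and 6.

**Proposition 5** *Let $\mathcal C$ be any class of flat distributions, and let $1\le m<\dim_{\det}\mathcal C$. For every learner $\mathcal A$ there is $p\in\mathcal C$ such that $d_{\rm TV}(\mathcal A(S),p)=1$ for $p^m$-almost every $S$.*

**Proposition 6** *Let $E$ be an analytic family of lifts of flats of codimension $r\ge1$ in $\mathbb R^d$, and let $m\ge\lfloor\dim_{\det}E\rfloor+r$. There is a Borel map $g:(\mathbb R^d)^m\to G_{d+1-r}(\mathbb R^{d+1})$ such that, for every $V\in E$, we have $g(S)=V$ for $\pi_V^m$-almost every $S$.*

**Proof of Theorem 4** The lower bound is Proposition 5. For the upper bound, the sample reveals $d$. Since $p\ll\pi_{V(p)}$, Proposition 6 recovers $V(p)$ almost surely. The inverse of an injective Borel map on an analytic set extends to a Borel map, by Lusin separation and Kuratowski's extension theorem (Kechris, 1995, 14.7 and 12.2). So a learner can output $p$ itself. ∎

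Combining the theorem with (3) answers our first question.

**Corollary 7** *For every analytic $\mathcal C\subset\mathcal C_{\rm counter}$ and all $\varepsilon,\delta\in[0,1)$,*
$$\lceil\dim_H\mathcal C\rceil\le m_{\mathcal C}(\varepsilon,\delta)\le\lfloor\dim_H\mathcal C\rfloor+1.$$

The bounds coincide unless the dimension is an integer. Countable subclasses have dimension $0$, and the sections of the $d$-dimensional ball have dimension $d$. The two realizable assertions of Lechner and Ben-David (2026, Theorem 11) are the cases $0$ and $\infty$.

Their impossibility theorem can also be strengthened. A scale-sensitive dimension with slack $c$ provides, for each $\varepsilon$, countably many properties of classes. A class with all of them is not $\varepsilon$-weakly learnable, and a class lacking one is $c\varepsilon$-weakly learnable. Whenever a class has one of the properties, it contains a finite *evidence set*, all of whose supersets have that property.

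**Corollary 8** *Fix $s<\infty$ and $c\ge1$. No scale-sensitive dimension with slack $c$ exists for the analytic subclasses of $\mathcal C_{\rm counter}$, even if evidence sets may be arbitrary analytic classes of Hausdorff dimension at most $s$.*

**Proof** Take $\varepsilon<1/c$. The class $\mathcal C_{\rm counter}$ is not $c\varepsilon$-weakly learnable, so it has every property at scale $\varepsilon$. The union of the countably many evidence sets then has every such property too. This union is analytic and has dimension at most $s$, so it is learnable by Corollary 7. This is a contradiction. ∎

### 3.2. What changes in higher codimension

For a matrix $M$ with $r$ rows, let $p_M$ be the law of $(x,Mx)$, where $x$ is standard Gaussian. It is flat of codimension $r$. The map $M\mapsto V(p_M)$ is bi-Lipschitz on bounded sets.

**Example 9 (no bi-Lipschitz invariant works for $r=2$)** Split the binary digit positions into the blocks $[i!,(i+1)!)$, $i\ge1$. Let $K_1\subset[0,1]^k$ consist of the vectors whose coordinates have expansions vanishing on all odd blocks. Define $K_2$ likewise with the even blocks. Both sets are compact, and covering them at the ends of their zero blocks shows that they have Hausdorff dimension $0$. Since $K_1+K_2\supset[0,1]^k$, we have $\dim_H(K_1\times K_2)\ge k$.

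For row vectors $(a,b)\in K_1\times K_2$, consider
$$M_{a,b}=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad M'_{a,b}=\begin{pmatrix}a&b\\0&0\end{pmatrix}.$$
The two resulting families of flats are bi-Lipschitz equivalent. The first is learned from one sample, by applying Theorem 4 with $r=1$ to each row. The second consists of hyperplanes inside a fixed flat. Taking $W$ to be the lift of that flat gives $D\ge k$, so it requires at least $k$ samples. Thus Hausdorff, packing, box and Assouad dimension all fail in codimension two.

**Example 10 (the term $r$ is needed)** Let $\mathcal C=\{p_M:M\in O(r)\}$ with $r\ge2$. We claim that $D\le1$ and that $m_{\mathcal C}(\varepsilon,\delta)=r$ for $\varepsilon,\delta<1/2$.

Almost surely $r$ samples determine $M$. Given only $r-1$ samples, let $R$ be the reflection fixing $x_1,\dots,x_{r-1}$. Under the Haar prior, $M$ and $MR$ have the same law and produce the same sample. No output is within $\varepsilon$ of both $p_M$ and $p_{MR}$, so the success probability is at most $1/2$.

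All the lifts have dimension $r+1$ and lie in the cone $\{(x,y,u):|x|=|y|\}$. If $I_1^W(\mu)<\infty$, inequality (4) below shows that this cone has positive measure in $W$. Being the zero set of a polynomial, it then contains $W$. So $(x,y,u)\mapsto(x,u)$ is injective on $W$, contradicting $\dim W>r+1$. Hence $D\le1$.

**Example 11 (consistency does not suffice for $r=2$)** Let $c\mapsto a(c)$ map $[0,1]$ continuously onto the unit sphere of $\mathbb R^k$, $k\ge2$. Take the zero matrix together with the matrices $M_c$ whose rows are $a(c)$ and $c\,a(c)$. One sample $(x,y)$ almost surely identifies the target: either $y=0$, or $c=y_2/y_1$. But when the target is the zero matrix, any $k-1$ samples are also consistent with some $M_c$. The learner of Proposition 6 must therefore do more than return a flat through the data.

## 4. Sample complexity compactness up to an additive term

We now allow any number of distributions on each flat. The part of the sample complexity that finite evidence can detect is
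$$\bar m^{\rm fin}_{\mathcal C}(\varepsilon)=\sup\{\bar m_{\mathcal C'}(\varepsilon):\mathcal C'\subset\mathcal C\text{ finite}\}.$$

**Theorem 12** *Let $\mathcal C$ be an analytic class of flat distributions of codimension at most $r$, and let $D=\dim_{\det}\mathcal C$. For every $\varepsilon\in(0,1)$,*
$$\max\{\bar m^{\rm fin}_{\mathcal C}(\varepsilon),\,D\}\ \le\ \bar m_{\mathcal C}(\varepsilon)\ \le\ \bar m^{\rm fin}_{\mathcal C}(\varepsilon)+D+r+1.$$
*In particular, $\mathcal C$ is PAC learnable if and only if $D<\infty$ and $\bar m^{\rm fin}_{\mathcal C}(\varepsilon)<\infty$ for every $\varepsilon>0$.*

The accuracy is the same on both sides, and the correction does not depend on it. No regularity of the densities is assumed. Since log-concave measures are flat (Borell, 1975), the theorem covers every analytic class of log-concave distributions whose covariances have corank at most $r$.

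We need the following version of Le Cam's compactness argument, proved in Appendix B.

**Lemma 13** *Let $T=[0,1]^e$, let $\mathcal P\subset L^1(T)$ be the set of probability densities, and let $Z$ be Polish. Let $A\subset Z\times\mathcal P$ be analytic. Suppose that each finite subset of each section $A_z$ is learnable from $m$ samples with expected error at most $\varepsilon$. Then there is a Borel map $\mathcal A:Z\times T^m\to\Delta(T)$ such that $\mathcal A(z,\cdot)$ has expected error at most $\varepsilon$ on $p$ whenever $(z,p)\in A$.*

**Proof of Theorem 12** The lower bound follows from monotonicity and Proposition 5. For the upper bound, assume that its right side is finite.

*Finding the flat.* Draw $\lfloor D\rfloor+r$ samples and one further point $z$, and read off the ambient dimension $d$. For each $1\le j\le\min(r,d)$, apply Proposition 6 to the members of codimension $j$, using the first batch. This gives a candidate subspace $V_j$ of codimension $j$. Put $V_0=\mathbb R^{d+1}$, and select the candidate of largest codimension that contains $\bar z$.

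The candidate of the true codimension is almost surely $V(p)$. Any candidate of larger codimension meets $V(p)$ in a proper subspace, so it almost surely misses the independent point $\bar z$. We have therefore found $V(p)$.

*Learning on the flat.* For flats $F$ of dimension $e$, choose affine coordinates in a Borel way and compose them with a diffeomorphism $\mathbb R^e\to(0,1)^e$. Extending by constants gives maps $\phi_F:\mathcal X\to T$ and $\psi_F:T\to F$, jointly Borel in $F$ and the argument, with $\psi_F\circ\phi_F$ equal to the identity on $F$.

The pairs consisting of the flat $F$ of some $p\in\mathcal C$ and the density of $(\phi_F)_*p$ form an analytic set. Here we use that the weak and $L^1$ topologies give the same Borel sets on $\mathcal P$. Pushing forward does not increase total variation, so Lemma 13 applies with $m=\bar m_{\mathcal C}^{\rm fin}(\varepsilon)$. Run its learner on the images of $m$ fresh samples, and push the output forward by $\psi_F$. ∎

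## 5. Lower Bound via the Determinantal Energy

We show that a measure of finite $m$-energy is a hard meta-distribution for samples of size $m$.

**Proof of Proposition 5** Since $\sigma_W\le1$ and $m<\dim_{\det}\mathcal C$, there is a probability measure $\mu$ on a compact set $K\subset E(\mathcal C)\cap G_k(W)$ with $I_m^W(\mu)<\infty$. Draw $V\sim\mu$ and then $X\sim\gamma_V^m$.

*Step 1: a second moment bound.* We claim that, for Borel sets $B\subset K$ and $H\subset W^m$,
$$\mathbb P[V\in B,\ X\in H]\le\gamma_W^m(H)^{1/2}\,I_m^W(\mu|_B)^{1/2}.\tag{4}$$

For $0<\rho<1$, let $f_V$ be the density, relative to $\gamma_W$, of the centered Gaussian on $W$ with covariance $\Sigma_V=I-\rho Q_V$. Gaussian integration gives
$$\int f_Vf_U\,d\gamma_W=\det\big(\Sigma_V(\Sigma_V^{-1}+\Sigma_U^{-1}-I)\Sigma_U\big)^{-1/2}=\det(I-\rho^2Q_VQ_U)^{-1/2}.$$
The last determinant equals $\det(I-\rho^2NQ_VN^\top)$, which is at least $\sigma_W(V,U)^2$. Consequently
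$$\Big\|\int_Bf_V^{\otimes m}\,d\mu(V)\Big\|_{L^2(\gamma_W^m)}^2\le I_m^W(\mu|_B).$$
Cauchy–Schwarz gives (4) for the smoothed samples. Their law converges weakly as $\rho\to1$, which gives (4) for open $H$. Outer regularity of $\gamma_W^m$ extends it to Borel $H$.

*Step 2: no guess is correct with positive probability.* Let $h:W^m\to K$ be Borel. Partition $K$ into finitely many Borel sets $B_i$ of diameter at most $\eta$. The sets $h^{-1}(B_i)$ are disjoint, so (4) and Cauchy–Schwarz give
$$\mathbb P[h(X)=V]\le\sum_i\gamma_W^m(h^{-1}B_i)^{1/2}I_m^W(\mu|_{B_i})^{1/2}\le\Big(\iint_{\|P_U-P_V\|\le\eta}\sigma_W^{-m}\,d\mu\,d\mu\Big)^{1/2}.$$
The kernel is integrable and is infinite on the diagonal, so the diagonal is null. The right side therefore tends to $0$ with $\eta$. Hence $\mathbb P[h(X)=V]=0$.

*Step 3: arbitrary outputs.* Let $S$ be obtained by applying $z(\cdot)$ to each column of $X$, with a default value where it is undefined. Given $V$, we have $S\sim\pi_V^m$. Consider the set
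$$\{(X,U)\in W^m\times K:\ d_{\rm TV}(\mathcal A(S),\pi_U)<1\}.$$
It is Borel because total variation is weakly lower semicontinuous. Its section at each $X$ is countable, because the measures $\mathcal A(S)\wedge\pi_U$ are pairwise singular and any finite sum of them has mass at most $1$.

By the Lusin–Novikov theorem, a Borel set with countable sections is covered by countably many graphs of Borel maps (Kechris, 1995, 18.10). Step 2 then shows that $\mathcal A(S)\perp\pi_V$ almost surely. Fix $V\in K$ for which this holds for $\pi_V^m$-almost every $S$, and take $p\in\mathcal C$ with $V(p)=V$. Since $p\ll\pi_V$, the proposition follows. ∎

## 6. A flat can be recovered from the singular set of a potential

The learner maintains a subspace $W$ containing the target $V$ and shrinks it in at most $r$ rounds. In each round it computes the set where an empirical potential diverges. We show that this set almost surely does not depend on the sample. The next subspace is then determined by $V$ alone, so the same sample can be used in every round.

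### 6.1. Potentials and their singular sets

The first lemma is dual to Definition 3. It is proved in Appendix A.

**Lemma 14** *Let $E\subset G_k(\mathbb R^n)$ be analytic and let $t>\dim_{\det}E$. To every subspace $W\subset\mathbb R^n$ with $\dim W>k$ one can assign, in a Borel way, a finite measure $\nu_W$ on $G_k(W)$ such that*
$$\int\sigma_W(V,U)^{-t}\,d\nu_W(U)=\infty\qquad\text{for every }V\in E\cap G_k(W).$$

Given $t$, $\nu_W$ and a continuous function $h\ge0$ on $G_k(W)$, define the compact set
$$\operatorname{Sing}_W(h)=\Big\{U:\ \int_Oh^{-t}\,d\nu_W=\infty\text{ for every open }O\ni U\Big\}.$$
For a matrix $X$ with $m$ columns in $W$, define the empirical version of (1):
$$\hat\sigma_W(X,U)=\det(NXX^\top N^\top)^{1/2}.$$

**Lemma 15** *Let $V\in G_k(W)$, let $j=\dim W-k\ge1$, and suppose that $0<t<m-j+1$. For $\gamma_V^m$-almost every $X$,*
$$\operatorname{Sing}_W(\hat\sigma_W(X,\cdot))=\operatorname{Sing}_W(\sigma_W(V,\cdot)).$$

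**Proof** Fix an open set $O$ from a countable base. It suffices to show that, almost surely, the two integrals over $O$ are both finite or both infinite.

The columns of $X$ lie in $V$, so $XX^\top\preceq\|X\|^2P_V$. Hence $\hat\sigma_W(X,U)\le\|X\|^j\sigma_W(V,U)$ for all $U$. If the true integral is infinite, so is the empirical one.

Suppose that the true integral is finite. Then $\sigma_W(V,U)>0$ for $\nu_W$-almost every $U\in O$. For each such $U$, the matrix $NX$ has the law of $(NP_VN^\top)^{1/2}\Gamma$, where $\Gamma$ is a $j\times m$ standard Gaussian matrix. Thus
$$\mathbb E\,\hat\sigma_W(X,U)^{-t}=\sigma_W(V,U)^{-t}\;\mathbb E\det(\Gamma\Gamma^\top)^{-t/2}.$$
By Gram–Schmidt, $\det(\Gamma\Gamma^\top)$ is a product of independent chi-squared variables with $m,m-1,\dots,m-j+1$ degrees of freedom. The last expectation is therefore finite, since $t<m-j+1$. By Tonelli's theorem, the empirical integral has finite expectation. ∎

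### 6.2. Proof of Proposition 6

Put $n=d+1$, $k=n-r$ and $D=\dim_{\det}E$. Choose $t$ with $D<t<\lfloor D\rfloor+1$. Then $t<m-j+1$ for all $j\le r$. Take the measures $\nu_W$ from Lemma 14.

**The learner.** Given $S=(z_1,\dots,z_m)$, let $X$ have columns $\bar z_1,\dots,\bar z_m$. Start with $W=\mathbb R^n$. While $\dim W>k$:

1. Compute $K=\operatorname{Sing}_W(\hat\sigma_W(X,\cdot))$.
2. Let $U$ be the member of $K$ whose projection matrix is lexicographically least.
3. Replace $W$ by the span of $U$ and the columns of $X$.

Output $W$. If $K$ is empty, or if a round fails to decrease the dimension, stop with a default output.

**Measurability.** The integrals over basic open sets are Borel functions of $(W,X)$. A fixed compact subset of $G_k(\mathbb R^n)$ misses $K$ exactly when it is covered by finitely many basic open sets with finite integral. So $K$ is a Borel function of $(W,X)$ into the space of compact sets. Steps 2 and 3 are Borel as well.

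**Reduction to Gaussian columns.** Rescale the columns of $X$ by nonzero numbers. Their span is unchanged, and $\hat\sigma_W(X,U)$ changes by a factor bounded away from $0$ and $\infty$ uniformly in $U$. The output is therefore unchanged. By the definition of $\pi_V$, we may assume that $X\sim\gamma_V^m$.

**Correctness.** Fix $V\in E$. We show by induction that, in each round, $W$ almost surely equals a nonrandom subspace $W^*$ containing $V$. This holds initially.

Suppose that it holds in some round, with $\dim W^*>k$. Since $W^*$ is nonrandom, Lemma 15 applies to it. Almost surely, $K$ equals the nonrandom set
$$K^*=\operatorname{Sing}_{W^*}(\sigma_{W^*}(V,\cdot)).$$
This set is nonempty. Otherwise finitely many open sets with finite integral would cover $G_k(W^*)$, contrary to Lemma 14. So Step 2 almost surely selects a nonrandom $U^*\in K^*$.

We must have $\sigma_{W^*}(V,U^*)=0$, since otherwise the integrand would be bounded near $U^*$. By (2),
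$$V\subset U^*+V\subsetneq W^*.$$
The quotient $(U^*+V)/U^*$ has dimension less than $r\le m$. The columns of $X$ project to independent nondegenerate Gaussian vectors in this quotient, so they span it almost surely. Step 3 therefore produces the nonrandom subspace $U^*+V$, which completes the induction.

After at most $r$ rounds, $W$ has dimension $k$ and contains $V$. Hence $W=V$. ∎

## References

G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler. Lossless analog compression. *IEEE Transactions on Information Theory*, 65, 2019.

N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.

K. Barański, Y. Gutman, and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020.

K. Barański, Y. Gutman, and A. Śpiewak. Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918, 2023.

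C. Bishop and Y. Peres. *Fractals in Probability and Analysis*. Cambridge University Press, 2017.

C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 6, 1975.

G. C. Evans. Potentials and positively infinite singularities of harmonic functions. *Monatshefte für Mathematik und Physik*, 43, 1936.

D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. *Numerical Linear Algebra with Applications*, 2023.

B. Hochwald and T. Marzetta. Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading. *IEEE Transactions on Information Theory*, 46, 2000.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

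T. Lechner and S. Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. In *COLT*, PMLR 247, 2024.

T. Lechner and S. Ben-David. No scale sensitive dimension for distribution learning. In *ALT*, PMLR 313, 2026.

N. Meyers. A theory of capacities for potentials of functions in Lebesgue classes. *Mathematica Scandinavica*, 26, 1970.

S. Otto. A note on recovering matrices in linear families from generic matrix-vector products. Preprint, 2023.

Y. Wu and S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Transactions on Information Theory*, 56, 2010.

## Appendix A. Infinite potentials: deferred proof

### A.1. Choosing weights measurably

**Lemma 16** *Let $Z,Y$ be compact metric spaces, let $g_1,g_2,\ldots:Y\to(0,\infty)$ be continuous, and let $1<b<\infty$. Let $A\subset Z\times Y$ be analytic. Suppose that $\sup_i\int g_i\,d\mu=\infty$ for every probability measure $\mu$ carried by a compact subset of a section $A_z$. Then there is a Borel map $w:Z\to\ell^b_+$ with*
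$$\sum_iw_i(z)g_i(y)=\infty\qquad\text{for all }(z,y)\in A.$$

**Proof** For $v\in\ell^b_+$, write $Gv=\sum_iv_ig_i$, a lower semicontinuous function on $Y$. Call a Borel map $w:Z\to\ell^b_+$ *admissible* for $B\subset Z\times Y$ if $Gw(z)(y)\ge1$ for all $(z,y)\in B$. Let $c(B)$ be the infimum of $\sup_z\|w(z)\|_b$ over admissible maps. The function $c$ is monotone, and it is finite because $g_1$ is bounded below by a positive constant.

We use Choquet's theorem (Kechris, 1995, 30.13). Suppose that a finite monotone set function is continuous along increasing unions, and that its value on each compact set is the infimum of its values on open supersets. Then its value on an analytic set is the supremum of its values on compact subsets. We verify the two hypotheses.

*Compact sets.* We first prove the following claim.

$(*)$ Let $K$ be compact. Suppose that for every $z$ some $v^z\in\ell_+^b$ has norm at most $\theta$ and satisfies $Gv^z>1$ on $K_z$. Then $c(O)\le\theta$ for some open $O\supset K$.

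The set $L_z=\{Gv^z\le1\}$ is closed, and $\{z\}\times L_z$ misses $K$. So $z$ has a closed neighborhood $N_z$ such that $N_z\times L_z$ misses $K$. Cover $Z$ by finitely many sets $N_{z_i}$, and put $w(z)=v^{z_i}$ for the first $i$ with $z\in N_{z_i}$. This map is admissible for the complement of $\bigcup_iN_{z_i}\times L_{z_i}$, which proves $(*)$.

Applying $(*)$ to a slightly enlarged multiple of a map admissible for $K$ gives the required approximation by open sets.

*Increasing unions.* Let $B_n\uparrow B$ and $\theta>\sup_nc(B_n)$. Choose $w^n$ admissible for $B_n$, with norm at most $\theta$ everywhere. Let $\beta_n(z)$ be the infimum of the norms of finite rational convex combinations of $w^n(z),w^{n+1}(z),\dots$. Then $\beta_n(z)\uparrow\beta(z)\le\theta$.

Let $v^n(z)$ be the first such combination, in a fixed enumeration, with norm below $\beta_n(z)+1/n$. The map $v^n$ is Borel and admissible for $B_n$. We have $\|v^n(z)\|_b\to\beta(z)$, and for $n'\ge n$ the midpoint of $v^n(z)$ and $v^{n'}(z)$ has norm at least $\beta_n(z)$. By uniform convexity of $\ell^b$, the sequence $v^n(z)$ converges in norm to some $v(z)$, with $\|v(z)\|_b\le\theta$.

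Given $\eta>0$, let $u^n(z)=v^{n'}(z)$ for the least $n'\ge n$ such that $\|v^{n'}(z)-v(z)\|_b\le\eta2^{-n}$. The Borel map $v+\sum_{n\ge1}|u^n-v|$ dominates every $u^n$ coordinatewise. It is therefore admissible for $B$, and its norm is at most $\theta+\eta$. Hence $c(B)=\sup_nc(B_n)$.

*Conclusion.* Let $K\subset A$ be compact, let $\theta>0$, and fix $z$ with $K_z\ne\emptyset$. Consider the convex subset of $C(K_z)$ formed by the functions $Gv$ with $v\ge0$ finitely supported and $\|v\|_b\le\theta$. Suppose that it misses the open convex set $\{f>1\}$. By Hahn–Banach, a nonzero functional separates the two sets. This functional is bounded below on $\{f>1\}$, so it is positive, and we may normalize it to a probability measure $\mu$ on $K_z$. Then $\theta\int g_i\,d\mu\le1$ for every $i$, contrary to the hypothesis.

Thus $(*)$ applies for every $\theta>0$, and $c(K)=0$. Choquet's theorem gives $c(A)=0$. Take maps admissible for $A$ with norms at most $2^{-n}$, and let $w$ be their sum. ∎

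### A.2. Proof of Lemma 14

Fix $l$ with $k<l\le n$, and put $Z=G_l(\mathbb R^n)$ and $Y=G_k(\mathbb R^l)$. Gram–Schmidt provides isometries $J_W:\mathbb R^l\to W$ that depend on $W\in Z$ in a Borel way. The set $A=\{(W,y):J_Wy\in E\}$ is analytic. Write $\sigma$ for the kernel (1) on $Y$. The isometry $J_W$ carries it to $\sigma_W$.

The function $\sigma^2$ is a polynomial in the projection matrices, so $\sigma$ is Hölder continuous. Hence there are constants $C,L$ and sets $Y_a\subset Y$, for $a=0,1,\dots$, with $|Y_a|\le C2^{La}$ and the following property. Every $u\in Y$ has some $u'\in Y_a$ with
$$\sup_y|\sigma(y,u)-\sigma(y,u')|\le2^{-a}.$$

Choose $s$ and $\eta>0$ with $\dim_{\det}E<s<t-\eta$. For $u\in Y_a$, define
$$g_{a,u}(y)=2^{-a\eta}\big(\sigma(y,u)+2^{-a}\big)^{-t}.$$
Suppose that a probability measure $\mu$ satisfies $\int g_{a,u}\,d\mu\le M$ for all $(a,u)$. Markov's inequality gives, for every $u\in Y$ and every $a$,
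$$\mu\{\sigma(\cdot,u)\le2^{-a}\}\le\mu\{\sigma(\cdot,u')\le2^{1-a}\}\le3^tM\,2^{-a(t-\eta)}.$$
Summing over dyadic scales shows that $\iint\sigma^{-s}\,d\mu\,d\mu<\infty$. Since $s>\dim_{\det}E$, no compact subset of a section $A_W$ carries such a measure. The hypothesis of Lemma 16 therefore holds.

Choose $b>1$ so close to $1$ that its conjugate exponent $b'$ satisfies $\eta b'>L$. With the weights given by Lemma 16, put
$$\nu_W=\sum_a\sum_{u\in Y_a}w_{a,u}(W)\,2^{-a\eta}\,\delta_{J_Wu}.$$
This measure depends on $W$ in a Borel way. It is finite by Hölder's inequality, since $\sum_a|Y_a|2^{-a\eta b'}<\infty$. For $V=J_Wy\in E$,
$$\int\sigma_W(V,U)^{-t}\,d\nu_W(U)\ge\sum_{a,u}w_{a,u}(W)\,g_{a,u}(y)=\infty.\qquad∎$$

## Appendix B. Compactness with a parameter: proof of Lemma 13

Let $\Pi$ be the set of probability measures on $T^m\times T$ whose first marginal is Lebesgue measure. It is compact and metrizable in the weak topology. Every learner defines an element of $\Pi$. Conversely, every $\kappa\in\Pi$ disintegrates into a learner $S\mapsto\kappa_S$.

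We can take $\kappa_S$ jointly Borel in $(\kappa,S)$. To do so, use the weak limit of the conditional laws given the dyadic cubes containing $S$, with a default value where the limit does not exist. Martingale convergence shows that this is a disintegration.

**The risk is lower semicontinuous.** The expected error of $\kappa$ on $p$ is the total variation distance between $p^{\otimes m}(S)\,d\kappa(S,x)$ and $p^{m+1}$, since these measures have the same first marginal. It therefore equals
$$R(\kappa,p)=\sup_{f\in C(T^{m+1}),\ 0\le f\le1}\Big(\int f(S,x)\,p^{\otimes m}(S)\,d\kappa-\int f\,dp^{m+1}\Big).$$
Each expression in the supremum is continuous on $\Pi\times\mathcal P$. Indeed, the first marginal of $\kappa$ is fixed, so replacing $p^{\otimes m}$ by an $L^1$-close continuous function changes the first integral by a uniformly small amount. Thus $R$ is jointly lower semicontinuous.

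**Each section has a learner.** The set
$$\Pi_z=\{\kappa:R(\kappa,p)\le\varepsilon\text{ for all }p\in A_z\}$$
is closed. It is nonempty by the hypothesis and the finite intersection property.

**A Borel choice.** For closed $L\subset\Pi$, put $Z_L=\{z:L\cap\Pi_z=\emptyset\}$. By compactness, $z\in Z_L$ exactly when there are finitely many $p_i\in A_z$ such that $\max_iR(\kappa,p_i)>\varepsilon$ for all $\kappa\in L$. This is an open condition on the tuple $(p_i)$, so $Z_L$ is analytic.

Suppose that a Borel set $B$ misses $Z_L$, and write $L$ as a finite union of closed sets $L_i$. The analytic sets $B\cap Z_{L_i}$ have empty intersection. By Novikov's separation theorem (Kechris, 1995, 28.5), they have Borel supersets with empty intersection. So $B$ can be partitioned into Borel sets $B_i$ with $B_i\cap Z_{L_i}=\emptyset$.

Start with $B=Z$ and $L=\Pi$, and repeat this splitting with diameters tending to zero. Each $z$ is assigned, in a Borel way, a decreasing sequence of closed sets that all meet $\Pi_z$. Their intersection is a single point $\kappa(z)\in\Pi_z$, and $z\mapsto\kappa(z)$ is Borel. The map $\mathcal A(z,S)=\kappa(z)_S$ has the required properties. ∎
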